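# Branch-and-price for D-optimal partitioning: a threshold and an exact size–gap tradeoff under Gaussian covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

D-optimal partitioning splits $n$ individuals with $d$ covariates into treatment and control groups so as to estimate heterogeneous effects precisely. Wang, Xie and Ryzhov recently approached it by column generation over a convex-hull relaxation, and suggested branch-and-price for exact solutions. We determine how far this approach can go when the covariate vectors are i.i.d. centered Gaussian, $d\to\infty$, $2d\le n$, and there is no budget constraint. With high probability, the number of leaves needed to certify optimality within a fixed positive tolerance is $2^{o(n)}$ if $d\ll n^{3/4}$. It is $2^{n-o(n)}$ if $d\gg n^{3/4}$, even with exact pricing and arbitrary branching. For $n^{3/4}\ll d\ll n$, the root gap is asymptotic to $d^3/(2n^2)$, and we find the exact exponential cost of closing any given fraction of it. For $d\ll n^{2/3}$, the root gap vanishes and solving the relaxation produces an asymptotically optimal column. When $d$ is proportional to $n$, Gaussian covariates asymptotically attain the worst optimal value that their leverage scores allow.

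## 1 Introduction

An experimenter who wants to learn how a treatment effect varies across individuals must estimate one interaction for every covariate. The precision of these estimates depends on who is treated. When the assignment is chosen by optimization, the experimenter would like both a good assignment and a proof that little more can be gained.

Wang et al. (2026) formulated this task as *D-optimal partitioning*. They proved that no polynomial-time algorithm has constant additive error unless $P=NP$. They then lifted each assignment $Z\in\{\pm1\}^n$ to the matrix $ZZ^\top$ and optimized over the convex hull of these matrices by column generation. In their experiments, the best generated column was often close to the resulting upper bound. They named branch-and-price and branch-price-and-cut as ways to close the remaining gap.

Their hardness theorem does not say whether this can be done with a small tree. Every node already solves a hard pricing problem, and its feasible region cannot be tightened by any valid inequality. A few such nodes might conceivably suffice, particularly on well-behaved data.

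We answer this question for Gaussian covariates in the unconstrained problem. Two quantities compete. Choosing a single assignment carefully improves on a typical one by an amount on the scale $d/\sqrt n$. Mixing unrelated assignments gains an amount on the scale $d^3/n^2$, purely through the concavity of the log-determinant. The scales meet at $d=n^{3/4}$. Above this point, the bound at a node mainly measures how diverse its assignments are, so only small nodes can be pruned.

Our contributions, which hold with high probability as $d\to\infty$ with $2d\le n$, are as follows. 1) For a fixed positive tolerance, the smallest tree has $2^{o(n)}$ leaves when $d\ll n^{3/4}$ and $2^{n-o(n)}$ leaves when $d\gg n^{3/4}$. 2) For $n^{3/4}\ll d\ll n$, we obtain the whole tradeoff between tree size and gap, with the exact constant in the exponent. Halving the root gap, for instance, takes about $2^{0.6n}$ leaves. 3) For $d\ll n^{2/3}$, we prove that reporting the best column after solving the relaxation is asymptotically optimal. 4) For $d$ proportional to $n$, we compute the root gap and show that Gaussian data are a worst case for the optimal value among all data with the same leverage bound.

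## 2 Literature review

The closest work is Wang et al. (2026). They showed that the convex-hull relaxation is exact when the normalized covariate vectors are pairwise parallel or orthogonal, and almost exact near such configurations. We know of no earlier analysis of its gap on random data, or of the trees built on it.

D-optimal partitioning is a case of determinant maximization under a partition matroid: for each $i$, one chooses $(x_i,0)$ or $(0,x_i)$ in $\mathbb R^{2d}$. The algorithms of Sun & Vondrák (2026) and Laddha (2026) therefore give additive error $O(d)$; see also Bansal & Xu (2026). For $d\ll n$, the gaps studied here are of smaller order.

Tree sizes have mostly been studied for linear objectives. Random integer programs can be hard (Chvátal, 1980) or easy (Dey et al., 2023a) for branching on variables. Dadush & Tiwari (2020) and Dey et al. (2023b) proved exponential lower bounds for general disjunctions. A standard device is to find many solutions whose pairwise midpoints cannot be allowed in a leaf or a formulation (Kaibel & Weltge, 2015; Dey & Shah, 2022; Lubin et al., 2022). We use it in Section 6. The exact tradeoff in Section 4 requires the value of general mixtures, and its upper bound uses the classical covering argument of rate-distortion theory (Cover & Thomas, 2006).

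Two further ideas are borrowed. Perturbing the data to study near-optimal solutions comes from the theory of Gaussian fields (Chatterjee, 2009; Ding et al., 2015), where it shows that there are many such solutions. We use it to show that there are only subexponentially many. Our worst-case guarantee is a short application of an inequality of Anari & Oveis Gharan (2017), and is a determinant analogue of the theorem of Marcus et al. (2015).

## 3 Model and certificates

Section 3.1 recalls the problem and its relaxation. Section 3.2 defines the size of an optimality proof, and Section 3.3 describes the data.

### 3.1 Formulation

Let $X\in\mathbb R^{n\times d}$ have full column rank, and let $U=X(X^\top X)^{-1/2}$ have rows $u_i^\top$. Write $H=UU^\top$ and $P=I-H$. The leverage scores are $p_i=H_{ii}$. For $Z\in\{\pm1\}^n$, let $D_Z=\operatorname{diag}(Z)$ and

$$M_Z=U^\top D_ZU,\qquad F(Z)=\log\det(I-M_Z^2),\qquad \Phi=\max_Z F(Z).$$

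This is the unconstrained D-optimal partitioning problem, normalized so that perfect balance has value $0$. We call $e^{F(Z)/d}$ the *efficiency* of $Z$.

For a set $\mathcal S$ of assignments, let $\mathcal C(\mathcal S)=\operatorname{conv}\{ZZ^\top:Z\in\mathcal S\}$. At $Y=\sum_rw_rZ_rZ_r^\top\in\mathcal C(\mathcal S)$, the relaxed objective is

$$f(Y)=\log\det\big(U^\top(P\circ Y)U\big)=\log\det\Big(I-\sum_rw_rM_{Z_r}^2\Big).$$

The convex-hull bound on $\mathcal S$ is $\Phi^{rel}(\mathcal S)=\max_{Y\in\mathcal C(\mathcal S)}f(Y)$. We omit $\mathcal S$ when it is the whole cube, and call $\Phi^{rel}-\Phi$ the *root gap*.

We also use the imbalance $Q(Z)=\|M_Z\|_F^2$ and its minimum $Q^*$. Since $\log(1-x)\le-x$,

$$f(Y)\le-\sum_rw_rQ(Z_r).\tag{1}$$

### 3.2 Certificates

**Definition 3.1.** *For $\alpha\ge0$, let $T(\alpha)$ be the least number of sets $\mathcal S$ with $\Phi^{rel}(\mathcal S)\le\Phi+\alpha$ that cover $\{\pm1\}^n$. Let $T_{var}(\alpha)$ be the same minimum when the sets must be the leaves of a tree that branches on single variables $Z_i$.*

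A branch-and-price run that ends with a gap of at most $\alpha$ has at least $T(\alpha)$ leaves, whatever its branching rule. The same holds for any method that discards sets of assignments only through bounds no smaller than $\Phi^{rel}(\mathcal S)$.

This allows all cuts in $(Z,Y)$ that are valid for the assignments at a node, gradient cuts on $f$, and semidefinite relaxations of the hull. It also allows the continuous relaxation in $Z$, because $\sum_rw_rM_{Z_r}^2\succeq(\sum_rw_rM_{Z_r})^2$. It does not include cuts that use integrality to lower the objective itself, such as submodular inequalities.

### 3.3 Gaussian covariates

Except in Proposition 6.1, the rows of $X$ are independent $N(0,\Sigma)$ vectors with $\Sigma\succ0$, and $n,d\to\infty$ with $2d\le n$. For every $\Sigma$, the matrix $U$ is a *uniform frame*: it is uniformly distributed among $n\times d$ matrices with orthonormal columns. Put

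$$L=\frac dn,\qquad\rho=\frac d{\sqrt n},\qquad\Delta=\frac{d^3}{n^2}=L\rho^2.$$

We write $a\ll b$ for $a/b\to0$, so $\rho\ll\Delta$ exactly when $d\gg n^{3/4}$. "With high probability" (w.h.p.) means with probability tending to one. The binary entropy is $h_2$, and

$$R(t)=1-h_2\Big(\frac{1-t}2\Big),\qquad0\le t\le1.$$

## 4 The size–gap tradeoff above the threshold

We first describe the relaxed objective, and then deduce the size of the smallest certificate. All proofs are in the Appendix. Let $\mathcal B$ be the set of assignments with $|\sum_iZ_i|\le n^{2/3}$. It contains a $1-o(1)$ fraction of the cube.

**Proposition 4.1.** *Suppose $n^{3/4}\ll d\ll n$. W.h.p., uniformly over $Y\in\mathcal C$,*

$$f(Y)\le\Phi+\frac\Delta2\Big(1-\frac{\|Y\|_F^2}{n^2}\Big)+o(\Delta).\tag{2}$$

*Uniformly over $Y\in\mathcal C(\mathcal B)$, (2) holds with equality.*

Wang et al. (2026) noted that the continuous relaxation in $Z$ has an optimizer that ignores the data. By Proposition 4.1, the convex-hull relaxation has the same weakness in this regime, since the uniform mixture over $\mathcal B$ solves it to within $o(\Delta)$.

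A leaf can thus be pruned only if all of its balanced mixtures have large Frobenius norm. The next lemma limits the size of such a leaf.

**Lemma 4.1.** *For $0<t<t'\le1$, there is a constant $K$ with the following property. If $\mathcal S\subseteq\{\pm1\}^n$ is nonempty and $Y=|\mathcal S|^{-1}\sum_{Z\in\mathcal S}ZZ^\top$ satisfies $\|Y\|_F\ge(t')^2n$, then $|\mathcal S|\le K2^{n(1-R(t))}$.*

**Theorem 4.1.** *Suppose that the covariates are Gaussian and $n^{3/4}\ll d\ll n$. W.h.p., $\Phi^{rel}-\Phi=(\frac12+o(1))\Delta$. If $\alpha\ge0$ and $2\alpha/\Delta\to\beta\in[0,1)$, then, in probability,*

$$\frac{\log_2T(\alpha)}n\to R\big((1-\beta)^{1/4}\big),\qquad\frac{\log_2T_{var}(\alpha)}n\to\sqrt{1-\beta}.$$

Here $\beta$ is the fraction of the root gap that remains. The first exponent is attained by branching on linear inequalities with $\pm1$ coefficients. Table 1 shows that such branching is exponentially better than branching on variables, but that even a one percent improvement is exponentially expensive.

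| Share of root gap closed | 1% | 10% | 50% | 90% | 100% |
|---|---|---|---|---|---|
| Arbitrary branching | 0.073 | 0.242 | 0.599 | 0.900 | 1 |
| Variable branching | 0.100 | 0.316 | 0.707 | 0.949 | 1 |

Table 1: Limits of $n^{-1}\log_2(\text{leaves})$ given by Theorem 4.1.

## 5 Guarantees below the threshold

We now show that the exponent $3/4$ cannot be lowered. In sufficiently low dimension, branching is not needed at all.

**Theorem 5.1.** *Suppose that the covariates are Gaussian and $1\ll d\ll n^{2/3}$. Let $\varepsilon_n\to0$ be nonnegative. W.h.p., $\Phi^{rel}-\Phi=o(1)$, and every mixture $Y=\sum_rw_rZ_rZ_r^\top$ with $f(Y)\ge\Phi^{rel}-\varepsilon_n$ includes an assignment with $F(Z_r)\ge\Phi-o(1)$.*

Algorithm 1 of Wang et al. (2026), run to termination with exact pricing and tolerance $\varepsilon_n$, produces such a mixture. Theorem 5.1 therefore justifies reporting its best column.

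For larger $d$, inequality (1) shows that a node survives only if it contains an assignment of nearly minimal imbalance. Such assignments are rare.

**Proposition 5.1.** *Suppose $\sqrt n\ll d\ll n$. For every $\gamma\in(0,1)$, there is $\varepsilon>0$ such that, w.h.p., at most $2^{\gamma n}$ assignments satisfy $Q(Z)\le Q^*+\varepsilon\rho$.*

The proof does not need the value of $Q^*$. If there were exponentially many near-minimizers, a small random rotation of the data would improve one of them substantially. But the rotated data have the same distribution as the original data, and $Q^*$ is concentrated.

**Theorem 5.2.** *Suppose that the covariates are Gaussian and $1\ll d\ll n^{3/4}$. For fixed $\alpha>0$, w.h.p., $T(\alpha)\le T_{var}(\alpha)\le2^{o(n)}$.*

## 6 Proportional dimension and the worst case

It remains to treat $d$ of order $n$. With the convention $0^0=1$, define

$$\varphi(\lambda)=\left(\frac{(1-\lambda)^{2(1-\lambda)}}{(1-2\lambda)^{1-2\lambda}}\right)^{1/\lambda},\qquad0<\lambda\le\tfrac12.$$

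The expansion $\log\varphi(\lambda)=-\sum_{j\ge2}\frac{2^j-2}{j(j-1)}\lambda^{j-1}$ shows that $\varphi$ is continuous, decreasing, and smaller than $1-\lambda$.

**Theorem 6.1.** *Suppose that the covariates are Gaussian, $2d\le n$, and $d/n\to\lambda\in(0,\frac12]$. Let $0\le\alpha=o(d)$. W.h.p., all leverage scores are $\lambda+o(1)$, and*

$$e^{\Phi/d}=\varphi(\lambda)+o(1),\qquad e^{\Phi^{rel}/d}=1-\lambda+o(1),\qquad T(\alpha)=2^{n-o(n)}.$$

At $n=2d$, the relaxation reports efficiency $1/2$, while the best assignment has efficiency $1/4$. Passing to subsequences on which $d/n$ converges, Theorems 4.1 and 6.1 give $T(\alpha)=2^{n-o(n)}$ for fixed $\alpha$ throughout the range $n^{3/4}\ll d\le n/2$.

No data with the same leverage bound have a lower optimal value.

**Proposition 6.1.** *Every design matrix whose leverage scores are at most $\lambda\le\frac12$ satisfies $e^{\Phi/d}\ge\varphi(\lambda)$. For each such $\lambda$, this constant is best possible. For every $\lambda>\frac12$, there are design matrices with leverage scores at most $\lambda$ and an infinite root gap.*

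Since $\Phi^{rel}\le0$, leverage at most $\frac12$ guarantees a root gap of at most $d\log4$. Theorem 6.1 shows that improving a gap of order $d$ to $o(d)$ can require almost complete enumeration.

## 7 Conclusion

On Gaussian data, column generation alone is asymptotically exact for $1\ll d\ll n^{2/3}$, and subexponential trees suffice for $d\ll n^{3/4}$. Above that threshold, no branching rule improves on the exponent of enumeration. Faster exact methods must then use information beyond the convex-hull bound.

Our upper bounds count leaves and do not account for the cost of pricing. We have not determined the root gap between $n^{2/3}$ and $n^{3/4}$, or the tree size when $d$ is of order exactly $n^{3/4}$. The results on trees do not cover budget constraints, intercepts, or non-Gaussian covariates.

## 8 Appendix: proofs

The positive constants $c,C$ may change between lines and may depend on fixed parameters, but not on $n$ or $d$. The norm $\|\cdot\|$ is the Euclidean or operator norm. Facts about nets, Gaussian singular values and Gaussian processes can be found in Vershynin (2018).

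If $g$ is a function of a uniform $n\times d$ frame, $d<n$, that is $K$-Lipschitz in the Frobenius norm, then

$$\mathbb P(|g-\mathbb Eg|\ge t)\le2e^{-cnt^2/K^2}\tag{3}$$

(Meckes, 2019, Theorem 5.17). Consider a fixed family of at most $4^n$ such functions. By a union bound, w.h.p. each is within $CK$ of its mean. If they are nonnegative, each is also within $CK$ of $(\mathbb Eg^2)^{1/2}$. We call this *uniform concentration*.

The map $U\mapsto M_Z$ is 2-Lipschitz, and $\|M_Z\|\le1$. Hence $\sqrt{Q(Z)}$, $\sqrt{Q^*}$, $\|M_ZM_{Z'}\|_F$ and $\|M_Z^2-M_{Z'}^2\|_F$ are all 8-Lipschitz.

Write $m_Z=n^{-1}\sum_iZ_i$ and $q(Z,Z')=n^{-1}Z^\top Z'$. We have $Q(Z)=\sum_{i,j}Z_iZ_jH_{ij}^2$, with $\sum_{i,j}H_{ij}^2=d$ and $\mathbb Ep_i^2=\frac{d(d+2)}{n(n+2)}$. Exchangeability of the rows then gives

$$\mathbb EQ(Z)=Q_0+(d-Q_0)m_Z^2,\qquad Q_0=\frac{d(nd+n-2)}{(n-1)(n+2)}=(1+o(1))\rho^2.$$

By uniform concentration, w.h.p.,

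$$\Big|\sqrt{Q(Z)}-\sqrt{Q_0+(d-Q_0)m_Z^2}\Big|\le C\quad\text{for all }Z.\tag{4}$$

In particular, $\sqrt{Q^*}=\sqrt{Q_0}+O(1)$.

### 8.1 Proof of Proposition 4.1

We need two technical lemmas, which are proved at the end of the Appendix.

**Lemma 8.1.** *Suppose $1\ll d\ll n$, and fix $\delta\in(0,1)$ and $K>0$. The following hold w.h.p.*

*i) For every $J$ with $|J|\ge\delta n$, we have $\sum_{i\in J}u_iu_i^\top\succeq c_\delta I$, where $c_\delta>0$ depends only on $\delta$.*

*ii) Uniformly over $Z$ with $Q(Z)\le K(\rho^2+1)$, we have $m_Z=o(1)$, $\|M_Z\|\le1-c$,*

$$\operatorname{tr}M_Z^4\le C(\Delta+\|M_Z\|^2),\qquad\operatorname{tr}M_Z^6\le C(L\Delta+1),$$

*and*

$$F(Z)\ge-Q(Z)-C(\Delta+\|M_Z\|^2).\tag{5}$$

**Lemma 8.2.** *Suppose $n^{2/3}\ll d\ll n$. W.h.p., uniformly over pairs with $|m_Z|,|m_{Z'}|\le L^{3/4}$,*

$$\operatorname{tr}(M_Z^2M_{Z'}^2)=\Delta\big(1+q(Z,Z')^2+o(1)\big).$$

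Recall that $\rho=o(\Delta)$. By (4), every $Z$ has $Q(Z)\ge Q_0-o(\Delta)$. If $|m_Z|>L^{3/4}$, then (4) gives

$$Q(Z)\ge Q_0+(d-Q_0)L^{3/2}-O(\rho)\ge Q_0+2\Delta,$$

because $dL^{3/2}\gg dL^2=\Delta$. It follows that every pair satisfies

$$\frac{Q(Z)+Q(Z')}2+\frac12\operatorname{tr}(M_Z^2M_{Z'}^2)\ge Q_0+\frac\Delta2\big(1+q(Z,Z')^2\big)-o(\Delta).\tag{6}$$

Indeed, either Lemma 8.2 applies, or one of the two imbalances is at least $Q_0+2\Delta$ and we use that the trace is nonnegative.

Write $Y=\sum_rw_rZ_rZ_r^\top$ and $W=\sum_rw_rM_{Z_r}^2$. Then $\sum_{r,s}w_rw_sq(Z_r,Z_s)^2=\|Y\|_F^2/n^2$. Averaging (6) with weights $w_rw_s$ gives

$$f(Y)\le-\operatorname{tr}W-\frac12\operatorname{tr}W^2\le-Q_0-\frac\Delta2\Big(1+\frac{\|Y\|_F^2}{n^2}\Big)+o(\Delta).\tag{7}$$

Now suppose that all $Z_r$ lie in $\mathcal B$. Then $|m_{Z_r}|\le n^{-1/3}\ll L$. Thus (4) gives $Q(Z_r)=Q_0+o(\Delta)$, and Lemma 8.2 applies to every pair. The second inequality in (7) is therefore tight up to $o(\Delta)$.

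By Lemma 8.1(ii), $\|W\|\le1-c$. The error in the first inequality is then at most

$$C\operatorname{tr}W^3\le C\max_r\operatorname{tr}M_{Z_r}^6=o(\Delta),$$

where we used the triangle inequality for the Schatten 3-norm.

Applying these bounds to $Y=ZZ^\top$ gives $\Phi=-Q_0-\Delta+o(\Delta)$. Substituting this into (7) completes the proof. ∎

### 8.2 Proof of Lemma 4.1

Choose $t<t_1<t_2<t'$ and an integer $r$ with $(t')^4-1/r\ge t_2^4$. By enlarging $K$, we may assume $n\ge r$. The eigenvalues $\mu_1\ge\mu_2\ge\cdots$ of $Y/n$ are nonnegative and sum to one, so

$$(t')^4\le\sum_j\mu_j^2\le(\mu_1+\dots+\mu_r)^2+1/r.$$

Let $\Pi$ project onto the first $r$ eigenvectors. The average of $\|\Pi Z\|^2/n$ over $\mathcal S$ is then at least $t_2^2$. Since $\|\Pi Z\|^2\le n$, a fraction at least $t_2^2-t_1^2$ of $\mathcal S$ has $\|\Pi Z\|\ge t_1\sqrt n$.

Take a $(1-t/t_1)$-net of the unit sphere in the range of $\Pi$, with size bounded independently of $n$. Every such $Z$ satisfies $v^\top Z\ge t\sqrt n$ for some $v$ in the net. For a unit vector $v$, the fraction of the cube satisfying this inequality is at most

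$$\inf_{s>0}e^{-stn}\prod_i\cosh(s\sqrt n\,v_i)\le\inf_{s>0}e^{n(\log\cosh s-st)}=2^{-nR(t)},$$

by concavity of $x\mapsto\log\cosh\sqrt x$. Summing over the net proves the lemma. ∎

### 8.3 Proof of Theorem 4.1

We work on the event of Proposition 4.1. Independent uniform elements of $\mathcal B$ have $\mathbb Eq^2\le4/n$. The uniform mixture over $\mathcal B$ therefore has value $\Phi+\Delta/2+o(\Delta)$. Together with (2), this gives the root gap.

*Lower bound on $T$.* Some set of an optimal cover contains a subset $\mathcal S\subseteq\mathcal B$ of size at least $2^{n-1}/T(\alpha)$. Its uniform mixture has $f(Y)\le\Phi+\alpha$, so $\|Y\|_F^2/n^2\ge1-\beta-o(1)$. For any fixed $0<t<(1-\beta)^{1/4}$, Lemma 4.1 yields $T(\alpha)\ge2^{nR(t)}/(2K)$.

*Upper bound on $T$.* For $\beta=0$, use singletons. Otherwise, fix $t$ with $(1-\beta)^{1/4}<t<1$. For $z\in\{\pm1\}^n$, the cap $\{Z:z^\top Z\ge tn\}$ occupies a fraction $\pi_n=2^{-n(R(t)+o(1))}$ of the cube. With $\lceil n/\pi_n\rceil$ independent uniform centers, the expected number of uncovered points is at most $2^ne^{-n}<1$. So a cover of this size exists.

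Every mixture over a cap has $\|Y\|_F\ge z^\top Yz/n\ge t^2n$. By (2), its value is at most $\Phi+\frac\Delta2(1-t^4)+o(\Delta)\le\Phi+\alpha$. Testing the cap inequalities one after another turns the cover into a tree.

*Upper bound on $T_{var}$.* For $\beta=0$, use the complete tree. Otherwise, fix $x$ with $\sqrt{1-\beta}<x<1$ and branch on the first $\lceil xn\rceil$ variables. Every mixture over a leaf has a principal block of this size with $\pm1$ entries. Thus $\|Y\|_F\ge xn$, and (2) gives $f(Y)\le\Phi+\alpha$.

*Lower bound on $T_{var}$.* Fix $0<x<\sqrt{1-\beta}$, and consider a tree with at most $2^{xn}$ leaves. Leaves of depth above $xn+2$ cover at most a quarter of the cube. Leaves with fewer than half of their points in $\mathcal B$ cover an $o(1)$ fraction. Hence some leaf $\mathcal S$ has depth $j\le xn+2$ and at least half of its points in $\mathcal B$.

Independent uniform elements of $\mathcal S\cap\mathcal B$ satisfy $\mathbb E(q-j/n)^2\le4/n$. The corresponding mixture has value at least $\Phi+\frac\Delta2(1-x^2)-o(\Delta)>\Phi+\alpha$, so the tree is not a certificate.

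Letting $t\to(1-\beta)^{1/4}$ and $x\to\sqrt{1-\beta}$ completes the proof. ∎

### 8.4 Proof of Theorem 5.1

Here $\Delta\to0$. We first show that, for every deterministic nonnegative $\eta\to0$, w.h.p.,

$$\max\{\|M_Z\|:Q(Z)\le Q^*+\eta\}=o(1).\tag{8}$$

Let $Z$ attain this maximum, and write $M=M_Z$ and $D=D_Z$. Given $U$, draw a uniform unit vector $w$ orthogonal to its columns. Conditionally on $U$, we have $\mathbb E\|U^\top Dw\|^2\le d/(n-d)$. The variable $w^\top Dw$ has conditional variance $O(1/n)$ and conditional mean $(nm_Z-\operatorname{tr}M)/(n-d)$, which is $o(1)$ by Lemma 8.1(ii). Thus $\|U^\top Dw\|$ and $w^\top Dw$ are both $o(1)$ w.h.p.

Fix a $\frac12$-net of the unit sphere of $\mathbb R^d$ with at most $5^d$ points. For each $v$ in the net, let the columns of $O_v$ be an orthonormal basis of $v^\perp$. Then $U_v=[UO_v,\,w]$ is a uniform frame. By (3) and a union bound, w.h.p. $\sqrt{Q^*(U_v)}\ge\sqrt{Q^*(U)}-C\sqrt L$ for all these $v$. Consequently,

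$$Q^*(U_v)\ge Q^*(U)-C\sqrt L(\rho+1)=Q^*(U)-o(1).$$

On the other hand, using the assignment $Z$ on $U_v$ gives

$$\begin{aligned}Q^*(U_v)&\le\|O_v^\top MO_v\|_F^2+2\|U^\top Dw\|^2+(w^\top Dw)^2\\&=Q(Z)-2\|Mv\|^2+(v^\top Mv)^2+o(1)\\&\le Q^*(U)-\|Mv\|^2+o(1).\end{aligned}$$

Some $v$ in the net has $\|Mv\|\ge\|M\|/2$, which proves (8).

By (8) with $\eta=0$ and (5), we have $\Phi\ge-Q^*-o(1)$. By (1), $\Phi^{rel}\le-Q^*$. Hence the root gap is $o(1)$.

A mixture as in the theorem has $f(Y)\ge-Q^*-o(1)$. By (1), it includes some $Z_r$ with $Q(Z_r)\le Q^*+o(1)$. Applying (8) and (5) again gives $F(Z_r)\ge-Q^*-o(1)\ge\Phi-o(1)$. ∎

### 8.5 Proof of Proposition 5.1

Here $\rho\to\infty$. Let $\mathcal N=\{Z:Q(Z)\le Q^*+\varepsilon\rho\}$, where $\varepsilon\le1$ will be chosen last. No constant below depends on $\varepsilon$. Choose $\delta<\frac12$ with $h_2(\delta)=\gamma/3$.

Let $\mathcal E$ be the event that $|\mathcal N|>2^{\gamma n}$ and that (4) and Lemma 8.1 hold. It suffices to prove $\mathbb P(\mathcal E)\to0$. On $\mathcal E$, (4) shows that every $Z\in\mathcal N$ satisfies

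$$Q(Z)=Q_0+O(\rho),\qquad(d-Q_0)m_Z^2=O(\rho).\tag{9}$$

*Step 1: rotating the data.* Given $U$, let $V$ be a uniform $n\times d$ frame in the orthogonal complement of its columns. For each fixed $\theta$, the matrix $U_\theta=U\cos\theta+V\sin\theta$ is a uniform frame. Let $Q_\theta(Z)$ be the imbalance computed from $U_\theta$. It is a trigonometric polynomial in $\theta$ of degree at most four, with

$$\frac{d}{d\theta}Q_\theta(Z)\Big|_{\theta=0}=4\langle A_Z,V\rangle,\qquad A_Z=PD_ZUM_Z=D_ZUM_Z-UM_Z^2.$$

W.h.p., (4) holds for $U_\theta$ at nine equally spaced angles. By (9), $Q_\theta(Z)-Q(Z)=O(\rho)$ at these angles for all $Z\in\mathcal N$. The nine values determine the polynomial linearly, so its second derivative is $O(\rho)$ everywhere. Hence, for a constant $C_1$,

$$Q_\theta(Z)\le Q^*+\varepsilon\rho+4\theta\langle A_Z,V\rangle+C_1\theta^2\rho,\qquad Z\in\mathcal N.\tag{10}$$

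*Step 2: separating the gradients.* A Hamming ball of radius $\delta n$ has at most $2^{\gamma n/3}$ points. Greedy selection therefore gives $\mathcal N'\subseteq\mathcal N$ with $|\mathcal N'|\ge2^{\gamma n/2}$, in which any two members agree in at least $\delta n$ coordinates and disagree in at least $\delta n$ coordinates.

Take distinct $Z,Z'\in\mathcal N'$. Row $i$ of $D_ZUM_Z-D_{Z'}UM_{Z'}$ is $\pm u_i^\top(M_Z-M_{Z'})$ where they agree, and $\pm u_i^\top(M_Z+M_{Z'})$ where they disagree. By Lemma 8.1(i), the squared Frobenius norm of this matrix is at least

$$c_\delta\big(\|M_Z-M_{Z'}\|_F^2+\|M_Z+M_{Z'}\|_F^2\big)=(4+o(1))c_\delta\rho^2.$$

By Lemma 8.1(ii), $\|UM_Z^2\|_F^2\le C(L\rho^2+1)=o(\rho^2)$. We conclude that $\|A_Z-A_{Z'}\|_F\ge\sqrt{c_\delta}\,\rho$. Also, $\|A_Z\|_F\le\|M_Z\|_F\le2\rho$.

*Step 3: finding a descent.* Condition on $U$ in $\mathcal E$. Let $G=PG_0/\sqrt{n-d}$, where $G_0$ is a standard Gaussian $n\times d$ matrix. We may take $V$ from the polar decomposition $G=VS$. Then $S$ is independent of $V$, and $\|S-I\|=o(1)$ w.h.p.

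Sudakov's inequality states that $N$ centered jointly Gaussian variables at pairwise $L^2$-distance at least $b$ have expected maximum at least $cb\sqrt{\log N}$. By Step 2, there is $a=a(\gamma)>0$ such that

$$\mathbb E\min_{Z\in\mathcal N'}\langle A_Z,G\rangle\le-3a\rho.$$

This minimum has variance $O(\rho^2/n)$ by Gaussian concentration, so it is at most $-2a\rho$ w.h.p.

Given $S$, the function $V\mapsto\langle A_Z,V(S-I)\rangle$ has mean zero and Lipschitz constant at most $2\rho\|S-I\|$. Uniform concentration in the $(n-d)$-dimensional complement makes all these functions $o(\rho)$. With conditional probability tending to one, uniformly on $\mathcal E$, some $Z\in\mathcal N'$ therefore has $\langle A_Z,V\rangle\le-a\rho$.

Take $\theta=2a/C_1$ and $\varepsilon=\min\{1,2a^2/C_1\}$. By (10),

$$\mathbb P\big(Q^*(U_\theta)\le Q^*(U)-\varepsilon\rho\big)\ge\mathbb P(\mathcal E)-o(1).$$

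By (3), however, $\sqrt{Q^*(U_\theta)}$ and $\sqrt{Q^*(U)}$ are w.h.p. within $o(1)$ of their common mean, which is $O(\rho)$. Their squares then differ by $o(\rho)$. Thus $\mathbb P(\mathcal E)\to0$. ∎

### 8.6 Proof of Theorem 5.2

By passing to subsequences, we may assume that $d\le n^{3/5}$ for all $n$ or that $d>n^{3/5}$ for all $n$. In the first case, Theorem 5.1 gives $T_{var}(\alpha)=1$.

In the second case, $\Delta+1=o(\rho)$. Applying (5) to a minimizer of $Q$ gives $\Phi\ge-Q^*-o(\rho)$. Build a tree by branching on any free variable whenever $\Phi^{rel}(\mathcal S)>\Phi+\alpha$. Singletons are never branched, so the process ends.

Fix $\gamma$, and take $\varepsilon$ from Proposition 5.1. By (1), each branched node contains an assignment with $Q(Z)<-\Phi\le Q^*+\varepsilon\rho$. Each assignment lies in at most $n$ branched nodes. Hence the tree has at most $1+n2^{\gamma n}$ leaves w.h.p. Since $\gamma$ was arbitrary, the result follows. ∎

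### 8.7 Proof of Theorem 6.1

By (3), $\max_i|p_i-\lambda|=o(1)$ w.h.p.

*The relaxation.* The uniform mixture over the cube is $Y=I$, and

$$f(I)=\log\det\sum_i(1-p_i)u_iu_i^\top=d\log(1-\lambda)+o(d).$$

Conversely, the inequality of arithmetic and geometric means gives $\Phi^{rel}\le d\log(1-Q^*/d)$. By (4), $Q^*=\lambda d+o(d)$.

*The optimal value.* Suppose that $Z$ treats $j$ individuals. If $j<d$ or $j>n-d$, then $F(Z)=-\infty$. Otherwise, $A=(I+M_Z)/2$ has the matrix beta density proportional to $\det(A)^{(j-d-1)/2}\det(I-A)^{(n-j-d-1)/2}$ (Muirhead, 1982, Section 3.3). Since $F(Z)=\log\det(4A(I-A))$, the beta integral gives, for $s>-\frac12$,

$$\mathbb Ee^{sF(Z)}=4^{sd}\prod_{i=0}^{d-1}\frac{\Gamma(\frac{j-i}2+s)\,\Gamma(\frac{n-j-i}2+s)\,\Gamma(\frac{n-i}2)}{\Gamma(\frac{j-i}2)\,\Gamma(\frac{n-j-i}2)\,\Gamma(\frac{n-i}2+2s)}.$$

For fixed $s$, Stirling's formula gives $\log\Gamma(x+s)-\log\Gamma(x)=s\log x+O(1/x)$. Uniformly in $j$, therefore,

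$$\log\mathbb Ee^{sF(Z)}=s\mu_j+O(\log n),\qquad\mu_j=\sum_{i=0}^{d-1}\log\frac{4(j-i)(n-j-i)}{(n-i)^2}.$$

The largest $\mu_j$ occurs at $k=\lfloor n/2\rfloor$, and

$$\mu_k=2n\int_0^\lambda\log\frac{1-2x}{1-x}\,dx+o(n)=d\log\varphi(\lambda)+o(n).$$

For fixed $\varepsilon>0$, Markov's inequality with $s=1/\varepsilon$ gives $\mathbb P(F(Z)\ge\mu_k+\varepsilon n)\le n^{C}e^{-n}$. A union bound over $Z$ yields $\Phi\le\mu_k+o(n)$ w.h.p.

Call $Z$ *good* if it treats $k$ individuals and $F(Z)\ge\mu_k-\sqrt n$. Taking $s=-\frac14$ shows that each assignment treating $k$ individuals is good with probability $1-o(1)$. By Markov's inequality, w.h.p. at least half of them are good. In particular, $\Phi=\mu_k+o(n)$.

*Separation.* Fix $\delta\in(0,\frac12)$. Let $Z,Z'$ each treat $k$ individuals, with $q=q(Z,Z')$ satisfying $|q|\le1-2\delta$. Define

$$g(Z,Z')=\big(\mathbb E\|M_Z^2-M_{Z'}^2\|_F^2\big)^{1/2}.$$

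This function is invariant under simultaneous permutations of the coordinates. It changes by at most $8\sqrt r$ when $r$ coordinates of the pair are changed.

Draw sign vectors $\zeta,\zeta'$ whose coordinate pairs are independent, with zero means and $\mathbb E\zeta_i\zeta_i'=q$. The counts of their four sign patterns differ from those of $(Z,Z')$ by $O(\sqrt n)$ in expectation. Hence

$$g(Z,Z')\ge\big(\mathbb Eg(\zeta,\zeta')^2\big)^{1/2}-O(n^{1/4}).$$

For fixed $U$,

$$M_\zeta^2-M_{\zeta'}^2=\sum_{i<j}(\zeta_i\zeta_j-\zeta_i'\zeta_j')H_{ij}(u_iu_j^\top+u_ju_i^\top).$$

The random coefficients are orthogonal and have second moment $2(1-q^2)$. The expected squared Frobenius norm is thus at least

$$2(1-q^2)\sum_{i\ne j}H_{ij}^2p_ip_j\ge2(1-q^2)\big(\min_ip_i\big)^2\sum_ip_i(1-p_i),$$

which is at least $cn$ w.h.p. So $g(Z,Z')\ge c\sqrt n$. By uniform concentration, w.h.p. all such pairs have $\|M_Z^2-M_{Z'}^2\|_F^2\ge cn$.

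*Counting.* On $\{N:0\prec N\preceq I\}$, the second derivative of $\log\det$ in a symmetric direction $E$ is $-\|N^{-1/2}EN^{-1/2}\|_F^2\le-\|E\|_F^2$. For good $Z,Z'$ with $|q|\le1-2\delta$, this gives

$$f\Big(\frac{ZZ^\top+Z'Z'^\top}2\Big)\ge\frac{F(Z)+F(Z')}2+\frac18\|M_Z^2-M_{Z'}^2\|_F^2>\Phi+\alpha.$$

A set in a certificate therefore contains at most $2\cdot2^{nh_2(\delta)}$ good assignments. Thus $T(\alpha)\ge\frac14\binom nk2^{-nh_2(\delta)}$. Since $\delta$ was arbitrary and $T(\alpha)\le2^n$, the proof is complete. ∎

### 8.8 Proof of Proposition 6.1

A real polynomial is *stable* if it does not vanish when all its variables lie in the open upper half-plane. Anari & Oveis Gharan (2017) proved the following. If $g,h$ are multilinear stable polynomials in $N$ variables with nonnegative coefficients $g_J,h_J$, and $a\in[0,1]^N$, then

$$\sum_Jg_Jh_J\ge\prod_ia_i^{a_i}(1-a_i)^{1-a_i}\cdot\inf_{x>0}\frac{g(x)}{x^a}\cdot\inf_{x>0}\frac{h(x)}{x^a},\tag{11}$$

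where $x^a=\prod_ix_i^{a_i}$.

For $|J|=d$, let $\nu(J)=\det(U_J)^2$, where $U_J$ consists of the rows indexed by $J$. By the Cauchy–Binet formula, $\nu$ is a probability distribution with marginals $p_i$ and generating polynomial $g_0(x)=\det\sum_ix_iu_iu_i^\top$. This polynomial is multilinear and stable. Jensen's inequality gives $g_0(x)\ge x^p$ for $x>0$.

For uniformly random $Z$, expanding $\det(I+M_Z)$ and $\det(I-M_Z)$ by Cauchy–Binet gives

$$e^\Phi\ge\mathbb E\det(I-M_Z^2)=\sum_{J\cap J'=\emptyset}\nu(J)\nu(J').$$

This is the left side of (11) for $g(x,y)=g_0(x)g_0(y)$ and $h(x,y)=\prod_i(1+x_i+y_i)$. Take $a=(p,p)$. The weighted inequality of arithmetic and geometric means gives

$$1+x_i+y_i\ge\frac{(x_iy_i)^{p_i}}{p_i^{2p_i}(1-2p_i)^{1-2p_i}}.$$

Since $\varphi$ is decreasing and $\sum_ip_i=d$, (11) yields

$$e^\Phi\ge\prod_i\frac{(1-p_i)^{2(1-p_i)}}{(1-2p_i)^{1-2p_i}}\ge\prod_i\varphi(\lambda)^{p_i}=\varphi(\lambda)^d.$$

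For sharpness, apply Theorem 6.1 with $d/n\to\lambda'<\lambda$, and let $\lambda'\uparrow\lambda$.

For $\lambda>\frac12$, take a uniform frame with $n=2d-1$. By (3), its leverage scores are $\frac12+o(1)$ w.h.p., so $f(I)$ is finite. One group always has fewer than $d$ members, so $\Phi=-\infty$. ∎

### 8.9 Proof of Lemma 8.1

For (i), let $\ell(w)=\min_{|J|\ge\delta n}\|w_J\|$, which is 1-Lipschitz on $\mathbb R^n$. A standard Gaussian vector w.h.p. has norm at most $2\sqrt n$ and fewer than $\delta n/2$ entries of magnitude below $\delta/4$. Normalizing it shows that $\mathbb E\ell(Uv)\ge3b$ for each unit vector $v$, where $b>0$ depends only on $\delta$.

A $b$-net of the unit sphere in $\mathbb R^d$ needs at most $(3/b)^d=e^{o(n)}$ points. By (3), w.h.p. $\ell(Uv)\ge2b$ on the net, and hence $\ell(Uv)\ge b$ on the sphere. This proves (i) with $c_\delta=b^2$.

For (ii), fix $Z$. For a unit vector $v$, the function $v^\top M_Zv$ is 2-Lipschitz with mean $m_Z$. Applying (3) on a $\frac14$-net of size at most $9^d$ shows that $\|M_Z-m_ZI\|\le C\sqrt L$ with probability at least $\frac12$.

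The Frobenius distance from $M_Z$ to the set of symmetric matrices satisfying this bound is 2-Lipschitz and has median zero. By (3), its mean is $O(n^{-1/2})$. Uniform concentration now shows that, w.h.p., the eigenvalues $\xi_j$ of every $M_Z$ satisfy

$$\sum_j\big(|\xi_j-m_Z|-C\sqrt L\big)_+^2\le C.$$

Suppose $Q(Z)\le K(\rho^2+1)$. By (4), $|m_Z|\le C\sqrt L+C/\sqrt d=o(1)$. After increasing $C$, we obtain $\sum_j(|\xi_j|-C\sqrt L)_+^2\le C$. The eigenvalues of magnitude above $2C\sqrt L$ therefore have squares summing to at most $4C$. Treating these separately from the others gives both trace bounds.

Both groups have at least $n/4$ members. Part (i) with $\delta=\frac14$ gives $I\pm M_Z\succeq cI$, so $\|M_Z\|\le1-c$. Finally, $\log(1-x)\ge-x-Cx^2$ on $[0,1-c]$, which gives (5). ∎

### 8.10 Proof of Lemma 8.2

We may take $\Sigma=I$. Let $x_i^\top$ be the rows of $X$, and put $B_i=x_ix_i^\top-I$ and $\widehat M_Z=n^{-1}\sum_iZ_iB_i$. The $B_i$ are independent and centered, and $\mathbb EB_iAB_i=A+\operatorname{tr}(A)I$ for fixed symmetric $A$. Hence

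$$\mathbb E\operatorname{tr}(B_1^2B_2^2)=d(d+1)^2,\qquad\mathbb E\operatorname{tr}(B_1B_2B_1B_2)=d(d+3).$$

Also, $\mathbb E\operatorname{tr}B_1^4=O(d^4)$. In the expansion of $\operatorname{tr}(\widehat M_Z^2\widehat M_{Z'}^2)$, terms in which an index appears exactly once have mean zero. With $q=q(Z,Z')$, the remaining terms give

$$n^4\,\mathbb E\operatorname{tr}(\widehat M_Z^2\widehat M_{Z'}^2)=n(n-1)d(d+1)^2+(n^2q^2-n)\big(d(d+1)^2+d(d+3)\big)+O(nd^4).$$

Uniformly over all pairs, therefore,

$$\mathbb E\operatorname{tr}(\widehat M_Z^2\widehat M_{Z'}^2)=\Delta(1+q^2+o(1)).\tag{12}$$

For a random symmetric matrix, define the norm $\|A\|_{(4)}=(\mathbb E\operatorname{tr}A^4)^{1/4}$. By (12), $\|\widehat M_Z\|_{(4)}=O(\Delta^{1/4})$.

The matrix $S=(X^\top X/n)^{1/2}$ is independent of $U$, and $\widehat M_Z=SM_ZS-m_ZI$. The Gaussian singular value bound $\mathbb P(\|S-I\|>\sqrt L+t)\le2e^{-cnt^2}$ shows that every fixed moment of $\|S-I\|$ tends to zero. For $|m_Z|\le L^{3/4}$, it follows that

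$$\|\widehat M_Z-M_Z\|_{(4)}\le o(1)\|M_Z\|_{(4)}+L^{3/4}d^{1/4}=o(1)\|M_Z\|_{(4)}+o(\Delta^{1/4}).$$

The triangle inequality first gives $\|M_Z\|_{(4)}=O(\Delta^{1/4})$, and then $\|\widehat M_Z-M_Z\|_{(4)}=o(\Delta^{1/4})$. By Hölder's inequality for Schatten norms and expectations, (12) holds with $M$ in place of $\widehat M$ for the pairs in the lemma.

Finally, $\operatorname{tr}(M_Z^2M_{Z'}^2)=\|M_ZM_{Z'}\|_F^2$. By uniform concentration, w.h.p. all these traces are within $O(\sqrt\Delta)$ of their means. Since $\Delta\to\infty$, this error is $o(\Delta)$. ∎
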